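# A short proof of the reverse size-consecutive theorem for mean-partition problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Suppose that $n$ real numbers are to be divided into $p$ nonempty parts of prescribed sizes so as to maximize a nondecreasing Schur convex function of the $p$ averages. Chang, Hwang and Rothblum proved that it is optimal to fill the parts in order of increasing size, taking the numbers in decreasing order. We prove this theorem by applying the rearrangement inequality to a truncation of the data. The argument treats all $p$ at once, needs no sortability theory, and allows ties among the numbers.

**Keywords** Partition problems · Means · Majorization · Rearrangement inequality

## 1 Introduction

Let $\theta^1\ge\theta^2\ge\cdots\ge\theta^n$ be real numbers, indexed by $N=\{1,\dots,n\}$. By a *partition* we mean a list $\pi=(\pi_1,\dots,\pi_p)$ of nonempty disjoint sets with union $N$. Its *shape* is $(|\pi_1|,\dots,|\pi_p|)$. For any real numbers $u^1,\dots,u^n$, write

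$$\bar u^{\pi_i}=\frac1{|\pi_i|}\sum_{j\in\pi_i}u^j,\qquad \bar u^{\pi}=(\bar u^{\pi_1},\dots,\bar u^{\pi_p}).\tag{1.1}$$

Given $g:R^p\to R$, the (one-dimensional) *mean-partition problem* asks for a partition maximizing

$$F(\pi)=g(\bar\theta^\pi)\tag{1.2}$$

among those whose shape lies in a nonempty set $\Gamma$. The problem is called *single-shape* if $|\Gamma|=1$, *bounded-shape* if $\Gamma$ is specified by bounds on the size of each part, and *constrained-shape* in general.

A partition is *consecutive* if its parts are intervals of $N$. It is *reverse size-consecutive* if, in addition, these intervals have nondecreasing sizes from left to right, so that the largest numbers lie in the smallest parts. Chang, Hwang and Rothblum [5, Theorem 4.3] showed that a reverse size-consecutive partition solves the single-shape problem whenever $g$ is nondecreasing and Schur convex. This is the main structural theorem of their paper, where the $\theta^j$ are distinct and are indexed in increasing order.

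The proof in [5] first settles $p=2$, with separate arguments for the larger of the two means and for their sum. The second argument rests on a theorem about sum-partition problems [8]. The proof then reaches general $p$ through the strong 2-shape-sortability of reverse size-consecutiveness, taken from [6]. In related work, Anily and Federgruen [1] obtained structured optimal partitions for objectives that are separable over the parts, and Chang and Hwang [4] studied the minimum of a partial sum of the means. Schur convex functions of the part sums are treated in [3, 9]. Further accounts of the area are the thesis [2] and the monograph [10]. We have not seen the full texts of these two, and the proof in [5] is the only earlier proof of the theorem known to us.

The purpose of this note is to dispense with both the two-part analysis and sortability. By the rearrangement inequality, a reverse size-consecutive partition maximizes the sum of *all* the means; for $p=2$ this fact is used in [5]. Our observation is that the same fact, applied to the numbers $\max\{\theta^j-t,0\}$ for a suitable $t$, bounds the sum of *any* $k$ of the means. The tools are classical. The rearrangement inequality is [7, Theorem 368]. Truncation as a test for majorization, and the adjustment of one coordinate to pass from weak to ordinary majorization, are standard devices (see [11, Chaps. 3–5]). Only their use for this theorem is offered as new.

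Section 2 contains the whole proof and relies on no outside result. Section 3, which the proof does not need, gives direct derivations of the two enumeration results that accompany the theorem in [5].

## 2 Single-shape mean-partition problems

A vector $a\in R^p$ *majorizes* $b\in R^p$ if the two have the same coordinate-sum and, for every $k$, the $k$ largest coordinates of $a$ sum to at least as much as any $k$ coordinates of $b$. A function $g:R^p\to R$ is *Schur convex* if $g(a)\ge g(b)$ for all such pairs. It is then symmetric, since two orderings of the same coordinates majorize each other. It is *nondecreasing* if it is so in each coordinate.

We first recall the rearrangement inequality, with its usual proof.

**Proposition 2.1** *Let $u^1\ge\cdots\ge u^n$. Among all orderings $w_1,\dots,w_n$ of a given list of real weights, the nonincreasing one maximizes $\sum_j w_ju^j$.*

*Proof* If $w_j<w_{j+1}$, exchanging these two weights adds $(w_{j+1}-w_j)(u^j-u^{j+1})\ge0$ to the sum. Finitely many such exchanges sort the list. □

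Fix a shape with $n_1\le\cdots\le n_p$, and put $s_0=0$ and $s_k=n_1+\cdots+n_k$. Up to the labels of parts of equal size, the reverse size-consecutive partition $\pi^*$ of this shape is given by

$$\pi^*_i=\{s_{i-1}+1,\dots,s_i\}\qquad\text{for } i=1,\dots,p.\tag{2.1}$$

**Lemma 2.2** *If $\pi$ has shape $(n_1,\dots,n_p)$ and $I\subseteq\{1,\dots,p\}$ has $k\ge1$ elements, then*

$$\sum_{i\in I}\bar\theta^{\pi_i}\le\sum_{i=1}^k\bar\theta^{\pi^*_i}.$$

*Proof* Put $t=\theta^{s_k}$ and $u^j=\max\{\theta^j-t,0\}$, so that $u^1\ge\cdots\ge u^n$. Then

$$\sum_{i\in I}\bigl(\bar\theta^{\pi_i}-t\bigr)\;\le\;\sum_{i=1}^p\bar u^{\pi_i}\;\le\;\sum_{i=1}^p\bar u^{\pi^*_i}\;=\;\sum_{i=1}^k\bigl(\bar\theta^{\pi^*_i}-t\bigr).\tag{2.2}$$

The first inequality holds because $u^j\ge\theta^j-t$ and $u^j\ge0$. The second is Proposition 2.1: both sums weight the $u^j$ by the same list, namely $n_i$ copies of $1/n_i$ for each $i$, and $\pi^*$ puts this list in nonincreasing order. The equality holds because $u^j=\theta^j-t$ on the first $k$ parts of $\pi^*$ and $u^j=0$ on the others. Adding $kt$ completes the proof. □

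**Theorem 2.3** *Let $g:R^p\to R$ be nondecreasing and Schur convex. Then every reverse size-consecutive partition maximizes* (1.2) *over the partitions of its shape.*

*Proof* As $g$ is symmetric, we may label the parts so that the given partition is $\pi^*$ of (2.1). Let $\pi$ have the same shape, and put $a=\bar\theta^{\pi^*}$ and $b=\bar\theta^\pi$. Lemma 2.2 with $k=p$ gives $\delta=\sum_i a_i-\sum_i b_i\ge0$. The vector $c=(a_1,\dots,a_{p-1},a_p-\delta)$ has the same coordinate-sum as $b$, so it majorizes $b$ by Lemma 2.2 with $k<p$. Hence $g(b)\le g(c)\le g(a)$. □

This proves Theorem 4.3 of [5], for numbers of arbitrary sign and without the assumption that they are distinct.

## 3 Bounded- and constrained-shape mean-partition problems

We now recover Proposition 4.4 and Theorem 4.5 of [5], again for real numbers $\theta^j$ with ties allowed. For a shape $x$, let $G(x)$ be the maximum of (1.2) over the partitions of shape $x$.

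**Lemma 3.1** *Let $g$ be nondecreasing and Schur convex. If a shape $x$ majorizes a shape $y$, then $G(x)\ge G(y)$.*

*Proof* By symmetry, we may list both shapes in nondecreasing order. Their partial sums then satisfy $s_k(x)\le s_k(y)$ for all $k$. So the $k$th interval (2.1) for $y$ arises from the one for $x$ by moving first its right end and then its left end weakly to the right. Neither move increases the average of a nonincreasing sequence. The conclusion follows from Theorem 2.3 and the monotonicity of $g$. □

The bound $2^{p-1}$ in the next statement comes from the count of nonmajorized shapes by Chang et al. [3]. We include an argument for completeness and claim no novelty for it.

**Proposition 3.2** *Let $g$ be nondecreasing and Schur convex. Let $\Gamma\ne\emptyset$ consist of the shapes $x$ with $L_i\le x_i\le U_i$ for all $i$, where the bounds are positive integers. With $O(p2^p)$ arithmetic operations and comparisons, one can list at most $2^{p-1}$ shapes in $\Gamma$, one of which has a reverse size-consecutive partition that is optimal over $\Gamma$.*

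*Proof* Put $h_i=U_i-L_i$ and let $h_q$ be the largest of these numbers. Assume $h_q>0$, as otherwise $|\Gamma|=1$. For $S\subseteq\{1,\dots,p\}$, put

$$r(S)=n-\sum_{i\in S}U_i-\sum_{i\notin S}L_i .$$

Call $S$ *admissible* if $r(S)=0$, or if $0<r(S)<h_i$ for some $i\notin S$. For such $S$, define $x^S\in\Gamma$ as follows. Take the upper bounds on $S$ and the lower bounds elsewhere. If $r(S)>0$, add $r(S)$ to one coordinate $i\notin S$ with $h_i>r(S)$, chosen with $L_i$ as large as possible. Our list consists of these shapes, and each $S$ is processed in $O(p)$ operations.

If $q\notin S$ and $S\cup\{q\}$ is admissible, then $r(S)\ge h_q$, so $S$ is not admissible. Hence the list has at most $2^{p-1}$ members.

Among the maximizers of $G$ on $\Gamma$, choose $x$ with $\sum_i x_i^2$ largest. At most one coordinate of $x$ lies strictly between its bounds. Indeed, given two such coordinates $x_i\ge x_j$, moving a unit from $x_j$ to $x_i$ would give a feasible shape that majorizes $x$ and has a larger sum of squares. By Lemma 3.1, this contradicts the choice of $x$.

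It follows that $S=\{i:x_i=U_i\}$ is admissible. Either $x=x^S$, or the two differ only in two coordinates $i,j$ with $L_i\ge L_j$, where $x^S$ has $(L_i+r(S),L_j)$ and $x$ has $(L_i,L_j+r(S))$. In both cases $x^S$ majorizes $x$. Lemma 3.1 and Theorem 2.3 now finish the proof. □

The last result concerns *quasi-convex* $g$, that is, functions whose value at a convex combination of points never exceeds the largest of their values at those points. The proof is the familiar vertex argument from sum-partition problems (compare [8]), applied directly to the means.

**Theorem 3.3** *If $g:R^p\to R$ is quasi-convex, then one of the $p!\,|\Gamma|$ consecutive partitions with shape in $\Gamma$ is optimal. Thus, for fixed $p$, once the $\theta^j$ are sorted and their partial sums computed, the problem is solved with $O(|\Gamma|)$ arithmetic operations, comparisons and evaluations of $g$.*

*Proof* Fix $x\in\Gamma$, and let $P$ be the convex hull of the vectors $\bar\theta^\pi$ with $\pi$ of shape $x$. By quasi-convexity, $g$ attains its maximum over $P$ at a vertex $v$. This vertex is the unique maximizer over $P$ of some linear function $y\mapsto\sum_i c_iy_i$. Evaluated at $\bar\theta^\pi$, that function gives the weight $c_i/x_i$ to each $\theta^j$ with $j\in\pi_i$. By Proposition 2.1, it is maximized by a consecutive partition whose parts appear in nonincreasing order of $c_i/x_i$. The vector of means of this partition is therefore $v$.

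Each shape has $p!$ consecutive partitions, and the means of each are obtained from the partial sums in $O(p)$ operations. □
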